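\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ABQ}{\mathsf{ABQ}}

\title{How Soon Do Shuffled Batches Overfit?}
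\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many passes over a dataset an adaptive analyst can make before overfitting, when each step returns one of $k$ values computed from a mini-batch and no noise is added. Blanc (2023) showed that $\Omega(n/k)$ passes over $n$ records are safe if every batch is sampled independently. Implementations usually shuffle instead. For shuffling, the available guarantee came from counting output bits, and with single-record batches it does not cover even one pass.

With $T\ge k$ batches per pass, we prove that the answer is $\Theta\big(n/(k\log(eT/k))\big)$ if the data is reshuffled for each pass, and $\Theta\big((n/T)\log T/\log k\big)$ if one order is reused. The guarantee for reshuffling has an exponential tail, and rests on a Br\'egman-type inequality for random partitions into blocks of any size. Our attacks on reshuffling parallel the privacy gap found by Chua et al.\ (2024), and use the fact that each record appears exactly once per pass. This fact produces an exponential gap when the passes are followed by one $(\eps,\delta)$-differentially private computation: $O(\log^2 n)$ shuffled passes with one-bit answers can then overfit, whereas independent sampling still requires $\Omega(n)$.
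\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who chooses each question after seeing the earlier answers can overfit a dataset, even if each question would be harmless alone. Adaptive data analysis studies how to prevent this \citep{dwork15stoc,hardt14}. The usual remedy is to perturb the answers, so that they are differentially private or otherwise stable \citep{bassily16,feldman18}.

\citet{blanc23} proved that no perturbation is needed if each question is evaluated on a random mini-batch and has few possible answers. Many iterative methods have this form. Examples are local search that accepts or rejects a proposal according to its mini-batch loss, zeroth-order descent that uses the sign of a loss difference, and coordinate descent with a coarsely quantized derivative. The theorem assumes nothing about the loss, the step size or the dimension.

It does assume that the batches are independent. A typical training loop permutes the data, cuts it into batches of equal size, and visits each batch once per epoch. For differential privacy, \citet{chua24} showed that this change can invalidate the analysis. Their explanation is that, after a shuffle, the other records can leak which batch contains a given record. Without noise, shuffling can leak a record completely. If the records are bits and every batch reports its parity, then one epoch reveals the parity of the dataset, and hence reveals any one record to someone who knows the others. So a proof of generalization cannot rest on the insensitivity of the answers to a single record.

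\begin{algorithm}[t]
\caption{$\ABQ_\cB$: Adaptive Batch Queries}\label{alg:abq}
\begin{algorithmic}
\STATE \textbf{Parameters:} sampler $\cB$, batch size $b$, batches per epoch $T$, epochs $E$, range $k$, analyst $\cA$.
\STATE \textbf{Input:} dataset $\bx=(x_1,\dots,x_n)\in\cX^n$ with $n=bT$.
\STATE Draw $b$-element sets $S_1,\dots,S_{ET}\subseteq[n]$ from $\cB$. They are not shown to $\cA$.
\FOR{$t=1,\dots,ET$}
\STATE Given $y_1,\dots,y_{t-1}$, $\cA$ picks a map $\varphi_t$ from multisets of $b$ records to $[k]$.
\STATE $y_t\gets\varphi_t(\bx_{S_t})$
\ENDFOR
\RETURN $y=(y_1,\dots,y_{ET})$
\end{algorithmic}
\end{algorithm}

\paragraph{Adaptive Batch Queries and Batch Samplers.}
Algorithm~\ref{alg:abq} describes the interaction. An \emph{epoch} consists of $T$ consecutive steps. We compare three samplers.
\begin{itemize}[nosep]
\item The \emph{deterministic} sampler $\cD$ uses the same partition of $[n]$ into $T$ batches in every epoch. On i.i.d.\ data this is equivalent to shuffling once.
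\item The \emph{shuffle} sampler $\cS$ uses a fresh, uniformly random ordered partition in every epoch.
\item The \emph{independent} sampler $\cI$ draws every batch independently and uniformly.
\end{itemize}
The \emph{overfitting time} $E_\cB(\tau)$ is the least number of epochs after which some analyst can produce a $[0,1]$-valued function whose empirical mean exceeds its population mean by $\tau$ in expectation. Blanc's theorem gives $E_\cI(1/2)=\Omega(n/k)$. To our knowledge, the only earlier bound that applies to $\cS$ is the description length bound \citep{dwork15nips}, which gives $\Omega(b/\log k)$. For one-bit answers, these differ by a factor of $T$. We therefore ask:
\begin{quote}
\textsl{Is the randomness of shuffling enough to prevent overfitting, and for how many epochs?}
\end{quote}

\subsection{Our Contributions}

We determine $E_\cB(1/2)$ up to absolute constants for all three samplers, every batch size, and all $2\le k\le T$. Table~\ref{tab:main} lists the results.

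\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Sampler & Earlier bound & $E_\cB(1/2)$ & Case $b=1$, $k=2$\\
\midrule
Deterministic $\cD$ & $\Omega(b/\log k)$ & $\Theta(b\log T/\log k)$ & $\Theta(\log n)$\\
Shuffle $\cS$ & $\Omega(b/\log k)$ & $\Theta\big(n/(k\log(eT/k))\big)$ & $\Theta(n/\log n)$\\
Independent $\cI$ & $\Omega(n/k)$ & $\Theta(n/k)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Number of epochs needed to overfit $n=bT$ records with $k$-valued batch queries.}\label{tab:main}
\end{table}

\begin{description}[leftmargin=1em]
\item[\boldmath $\cD$ vs $\cS$.]
Our main result is that reshuffling suffices. With probability $1-\delta$, a $[0,1]$-valued loss chosen after $E$ reshuffled epochs has generalization gap
\[
O\left(\sqrt{\frac{Ek\log(eT/k)+\log(1/\delta)}{n}}\right).
\]
The theorem also bounds the probability of any rare event selected after the interaction (Theorem~\ref{thm:shuffle}). Shuffling only once is much weaker: with one-bit answers it overfits sooner by a factor of order $T/\log^2T$ (Theorem~\ref{thm:det}).

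\item[\boldmath $\cS$ vs $\cI$.]
The logarithm is necessary. For every batch size, reshuffling overfits sooner than independent sampling by a factor of order $\log(eT/k)$. For smaller biases $\tau\ge(k/T)^{1/8}$, we determine $E_\cS(\tau)$ up to a factor $O(\log(1/\tau))$ (Theorem~\ref{thm:attack}).

\item[\boldmath $\cS$ vs $\cI$, followed by a private computation.]
Suppose that the analyst may finish with one $(\eps,\delta)$-differentially private computation, say with $\eps=0.1$ and $\delta=n^{-2}$. With one-bit answers, independent sampling still requires $\Omega(n)$ epochs to overfit. Under reshuffling, $O(\log^2n)$ epochs are enough (Theorem~\ref{thm:compose}).
\end{description}
Thus a generalization bound for independent batches carries over to reshuffling at a logarithmic cost, but it cannot then be combined freely with other guarantees.

\subsection{Technical Overview}

\begin{description}[leftmargin=1em]
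\item[\boldmath $\cD$ vs $\cS$.]
Since the leak about one record can be complete, we bound its total effect over an epoch. We show that each transcript of a shuffled epoch is at most $e^{O(k\log(eT/k))}$ times as likely as under independent sampling with occasional random answers. The proof reveals the location of one record at a time. Placing a record in a batch affects every other batch, which can no longer receive it, and uses up a slot of a fixed-size batch. A concave potential absorbs the first effect. The second costs a factor of at most $T^2$ in total, whatever the batch size. For $\cD$, we use that the batches remain independent given the transcript.

\item[\boldmath $\cS$ vs $\cI$.]
The attacker of \citet{chua24} chooses the other records and reads all batches of an epoch together. Our analyst also reads the epoch as a whole, but faces records that are random and unknown. It uses queries that ignore all but a few of them, so that an epoch returns $k-1$ exact counts. A coin-weighing design then recovers these records jointly.

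\item[\boldmath $\cS$ vs $\cI$, followed by a private computation.]
The parity leak reveals the syndrome of the dataset under an error-correcting code. A private algorithm that is told this syndrome can release almost the whole dataset. Independent batches are stable on average under replacement of a record, which rules this out.
\end{description}

\paragraph{Related work.}
\citet{blanc23} is the closest work. Our step from the likelihood bound to generalization is his leave-many-out argument, applied to each transcript separately. \citet{fish20} combined subsampling with added noise. Privacy amplification by shuffling \citep{erlingsson19,feldman21} requires each answer to be locally private, which ours are not. The use of a syndrome to defeat approximate privacy is due to \citet{rogers16}; we show that shuffled batches supply it and independent ones do not. Random weighing designs go back to \citet{erdos63}, and \citet{grebinski00} treat integer weights.

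For $b=1$, our partition inequality is a form of the permanent bound of \citet{bregman73} with weaker constants, and our induction resembles the one of \citet{huber08} for permanents. Entropy bounds on perfect matchings in hypergraphs \citep{luria17,kwan24} treat fixed $b$ and allow an error factor $e^{o(n)}$, which is too large here. \citet{diaconis80} and \citet{han24} compare sampling with and without replacement for single draws, observed directly or through a fixed channel. Our queries act on whole batches and change adaptively.

\section{Adaptive Data Analysis}\label{sec:prelims}

Throughout, $n=bT$ and $2\le k\le T$. Logarithms are natural, asymptotic notation hides absolute constants, and
\[
L:=k\log(eT/k).
\]
Since $L$ is increasing in $k$ on $[2,T]$, we have $\max\{k,2\log T\}\le L\le T$.

\subsection{Bias and Overfitting Time}

The dataset is $\bx\sim\mu^n$, where $\mu$ is a distribution on a finite set $\cX$ of arbitrary size. After the interaction, the analyst outputs a \emph{test} $h:\cX\to[0,1]$, such as the loss of a trained model. Let
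\[
\gap(h):=\frac1n\sum_{i=1}^nh(x_i)-\Ex_{z\sim\mu}h(z).
\]
\begin{definition}
The \emph{bias} $\beta_\cB(E)$ is the supremum of $\Ex\,\gap(h)$ over all $\cX$, all $\mu$, and all analysts that interact with $\ABQ_\cB$ for $E$ epochs. The \emph{overfitting time} is $E_\cB(\tau):=\min\{E:\beta_\cB(E)\ge\tau\}$.
\end{definition}
The analyst is computationally unbounded and may know $\mu$. It may be randomized, which also covers randomized queries. In upper bounds on the bias we fix its coins. Then $\varphi_t$ is a function of $y_1,\dots,y_{t-1}$, which we take to be defined for every sequence of answers. We write $Y$ for the random transcript.

\subsection{Relative Entropy and Mutual Information}

\begin{proposition}[\citealp{russo16,xu17}]\label{prop:mi}
If $h$ is a function of $Y$, then $\Ex\,\gap(h)\le\sqrt{I(\bx;Y)/(2n)}$.
\end{proposition}
Since $Y$ takes at most $k^{ET}$ values, every sampler satisfies
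\begin{equation}\label{eq:length}
\beta_\cB(E)\le\sqrt{E\log k/(2b)}.
\end{equation}

\begin{proposition}[{\citealp[Theorem 2 of the arXiv version]{blanc23}}]\label{prop:blanc}
The transcript of $\ABQ_\cI$ satisfies $I(\bx;Y)\le4E(k-1)$. Consequently $E_\cI(\tau)\ge n\tau^2/(2k)$.
\end{proposition}

We also use a standard form of Shearer's inequality. Here $\pi_J$ is the marginal of $\pi$ on the coordinates in $J$.
\begin{proposition}\label{prop:shearer}
Let $\pi$ be a distribution on $\cX^n$, and let $J\subseteq[n]$ be random with $\Pr[i\in J]\le1/2$ for all $i$. Then $\Ex_J\KL(\pi_J\|\mu^J)\le\frac12\KL(\pi\|\mu^n)$.
\end{proposition}
\begin{proof}
Let $d_i=\Ex_\pi\KL(\pi(x_i\mid x_{<i})\|\mu)\ge0$. The chain rule gives $\KL(\pi\|\mu^n)=\sum_id_i$. The chain rule and convexity give $\KL(\pi_J\|\mu^J)\le\sum_{i\in J}d_i$. Average over $J$.
\end{proof}

\section{A Dominating Mechanism for \texorpdfstring{$\ABQ_\cS$}{ABQ-S}}\label{sec:dominating}

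A fixed transcript imposes one constraint on each batch. For independent batches, the probability that all constraints hold is the product of their probabilities. The next inequality limits how much larger it can be for a partition. Define
\[
\Psi(p,s):=p+s+s\log(1+p/s)\quad(s>0),\qquad\Psi(p,0):=p.
\]

\begin{theorem}[Partition inequality]\label{thm:partition}
Let $(S_1,\dots,S_T)$ be a uniformly random ordered partition of $[n]$ into sets of size $b$. Let $f_1,\dots,f_T$ map $b$-subsets of $[n]$ to $[0,1]$, and let $p_t=\Ex f_t(S_t)$. Then
\[
\Ex\prod_{t=1}^Tf_t(S_t)\le T^2\prod_{t=1}^T\Psi(p_t,20/T).
\]
\end{theorem}
Each factor exceeds $p_t$ by $O(\log T/T)$, and nothing in the bound depends on $b$. The proof is in Appendix~\ref{apx:partition}.

\paragraph{The dominating mechanism.}
Fix a deterministic analyst and a dataset $\bx$. Let $P_{\bx}$ be the law of the transcript of $\ABQ_\cS$. Let $Q_{\bx}$ be the law of the transcript of $\ABQ_\cI$ when each answer is independently replaced by a uniform element of $[k]$ with probability $\eta:=20L/(T+k+20L)$. These replacements appear only in the analysis.

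\begin{theorem}\label{thm:dominate}
For every $\bx$ and $y$, we have $P_{\bx}(y)\le e^{22EL}\,Q_{\bx}(y)$.
\end{theorem}
\begin{proof}
Fixing $y$ fixes all the queries. Let $f_t(S)=\one[\varphi_t(\bx_S)=y_t]$, and let $p_t$ be its mean over a uniform $b$-subset $S$. Then
\[
P_{\bx}(y)=\Ex\prod_{t=1}^{ET}f_t(S_t),\qquad Q_{\bx}(y)=\prod_{t=1}^{ET}\Big((1-\eta)p_t+\frac\eta k\Big).
\]
The epochs are independent, so Theorem~\ref{thm:partition} gives $P_{\bx}(y)\le T^{2E}\prod_t\Psi(p_t,20/T)$. Put $\lambda=k/T\le1$. From $\log z\le\lambda z-1+\log(1/\lambda)$ we get
\[
\Psi(p,20/T)\le(1+\lambda)p+\frac{20}T\log\frac e\lambda
=\Big(1+\frac{k+20L}T\Big)\Big((1-\eta)p+\frac\eta k\Big).
\]
The first factor on the right is at most $e^{21L/T}$, and $T^2\le e^L$. Multiplying over all steps proves the claim.
\end{proof}

\section{Overfitting Comparisons}\label{sec:comparisons}

\subsection{\texorpdfstring{$\ABQ_\cD$ vs $\ABQ_\cS$}{ABQ-D vs ABQ-S}}

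We begin with the guarantee for reshuffling.

\begin{theorem}\label{thm:shuffle}
For every $\mu$ and every analyst that interacts with $\ABQ_\cS$ for $E$ epochs:
\begin{enumerate}[label=(\alph*),nosep]
\item $I(\bx;Y)\le48EL$, and $\Ex\,\gap(h)\le\sqrt{24EL/n}$;
\item if the analyst selects a set $O_Y\subseteq\cX^n$ with $\mu^n(O_Y)\le\gamma$, then $\Pr[\bx\in O_Y]\le e^{24EL}\sqrt\gamma$;
\item $\Pr[|\gap(h)|\ge\tau]\le\sqrt2\,\exp(24EL-n\tau^2)$ for every $\tau>0$.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{apx:shuffle}, uses Theorem~\ref{thm:dominate} to show that a random half of the dataset predicts the transcript almost as well as the whole dataset does. A random half carries at most half of the total information, so the total must be small.

Reusing one order gives far less protection.

\begin{theorem}\label{thm:det}
$E_\cD(1/2)=\Theta(b\log T/\log k)$.
\end{theorem}
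An analyst who returns to the same batch can read it out one symbol at a time. Appendix~\ref{apx:det} shows that no strategy is faster by more than a constant factor.

\subsection{\texorpdfstring{$\ABQ_\cS$ vs $\ABQ_\cI$}{ABQ-S vs ABQ-I}}

\begin{theorem}\label{thm:attack}
We have $E_\cS(1/2)=\Theta(n/L)$ and $E_\cI(1/2)=\Theta(n/k)$. Moreover, for $(k/T)^{1/8}\le\tau\le1/2$,
\[
\frac{n\tau^2}{24L}\le E_\cS(\tau)\le O\left(\frac{n\tau^2\log(1/\tau)}L\right).
\]
\end{theorem}
The proof is in Appendix~\ref{apx:attack}. With Proposition~\ref{prop:blanc}, it follows that $E_\cS(\tau)=o(E_\cI(\tau))$ whenever $\tau\le1/2$ and $\log(1/\tau)=o(\log(T/k))$.

\subsubsection{Intuition for the logarithm}

Take $b=1$ and repeat one query for an epoch. Under $\cI$, the histogram of the answers has sampling noise as large as its variation between datasets, so it reveals $O(1)$ nats per symbol. Under $\cS$, a record missed by some batches must appear in the others, and this noise cancels. The histogram becomes a function of the dataset, with $\binom{T+k-1}{k-1}=e^{\Theta(L)}$ possible values. Theorem~\ref{thm:attack} shows that the extra digits can be used to overfit, for any batch size. Theorem~\ref{thm:shuffle} shows that nonlinear queries which change after every batch reveal at most a constant factor more.

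\subsection{\texorpdfstring{$\ABQ_\cS$ vs $\ABQ_\cI$}{ABQ-S vs ABQ-I}, Followed by a Private Computation}

An algorithm $\cM$ is \emph{$(\eps,\delta)$-private} if $\Pr[\cM(\bx)\in A]\le e^\eps\Pr[\cM(\bx')\in A]+\delta$ for all events $A$ and all $\bx,\bx'\in\cX^n$ that differ in one coordinate. Suppose that the analyst uses the transcript to choose such an algorithm, and that the test is $h=\cM(\bx)$. Let $\beta^{\eps,\delta}_\cB(E)$ be the resulting bias.

\begin{theorem}\label{thm:compose}
Let $0<\eps\le1$ and $0<\delta\le1/10$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $E$, we have $\beta^{\eps,\delta}_\cI(E)\le8\sqrt{Ek/n}+\eps+\delta$.
\item For some $E=O(\eps^{-1}\log(1/\delta)\log n)$, we have $\beta^{\eps,\delta}_\cS(E)\ge1/2$, even when $k=2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{apx:compose}. For a small constant $\eps$ and $\delta=n^{-2}$, each stage of the attack in (b) generalizes when used alone. The shuffled epochs have bias $O(\sqrt{\log^3n/n})$, and a private algorithm has bias at most $\eps+\delta$.

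\section{Conclusion \& Future Directions}

We determined the overfitting time of $k$-valued batch queries under three samplers. Reshuffling comes within a logarithmic factor of independent sampling, and this factor is necessary. Shuffling once loses a further factor of nearly $T$ for one-bit answers. When a private computation follows, even reshuffling can be exponentially worse than independent sampling.

Some questions remain. For vanishing $\tau$, our bounds on $E_\cS(\tau)$ differ by a factor $\log(1/\tau)$, and the attack requires $\tau\ge(k/T)^{1/8}$. We have not optimized constants, and the attacks are not designed to be computationally efficient. As in Blanc's theorem, the cost of a query grows with the number of possible answers, so the results do not cover full gradient vectors. Finally, it would be useful to know how much noise, or how large an unused part of each epoch, removes the logarithm.

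\appendix

\section{Proof of Theorem~\ref{thm:partition} (Partition Inequality)}\label{apx:partition}

We first analyze what happens to one batch when one element is placed. In the lemma, $j$ elements remain and the batch has $c$ free slots. The subscript $1$ means that the element goes to this batch, and $0$ that it goes elsewhere.

\begin{lemma}\label{lem:step}
Let $1\le c<j$ be integers and let $p_0,p_1\in[0,1]$. Put
\[
w=\frac cj,\qquad w_1=\frac{c-1}{j-1},\qquad w_0=\frac c{j-1},\qquad p=wp_1+(1-w)p_0,
\]
and let $A=\Psi(p,20w)$ and $A_i=\Psi(p_i,20w_i)$. If $p+20w<1$, then
\[
A_0\exp\big(w(A_1/A_0-1)\big)\le A\exp\Big(\frac{20}{19j^2}\Big).
\]
\end{lemma}
\begin{proof}
Write $s=20w$, $s_i=20w_i$, $u=p+s$ and $u_i=p_i+s_i$. Then $A=u+s\log(u/s)$ and $A_i=u_i+s_i\log(u_i/s_i)$, where the last term is $0$ if $s_i=0$. The hypothesis gives $s\le u<1$ and $w_1\le w<1/20$. Direct calculation gives
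\begin{equation}\label{eq:identities}
u=wu_1+(1-w)u_0,\qquad ws_1=sw_1,\qquad(1-w)s_0=s(1-w_1).
\end{equation}
Define
\[
G=A-wA_1-(1-w)A_0,\qquad\tilde u=(1-1/j)u_0,\qquad\Delta=u-\tilde u.
\]

\emph{Step 1: a lower bound on $G$.}
Let $\alpha=wu_1/u$, so that $1-\alpha=(1-w)u_0/u$. By \eqref{eq:identities},
\[
G=s\Big(w_1\log\frac{w_1}\alpha+(1-w_1)\log\frac{1-w_1}{1-\alpha}\Big)
=s\int_{w_1}^\alpha\frac{z-w_1}{z(1-z)}\,dz.
\]
Both $\alpha$ and $w_1$ are at most $2w/u$, because $u_1\le1+s\le2$ and $u<1$. Hence
\[
G\ge s\cdot\frac u{2w}\cdot\frac{(\alpha-w_1)^2}2=5u(\alpha-w_1)^2.
\]
Since $(1-w)u_0=(1-w_1)\tilde u$, we have $\alpha-w_1=(1-w_1)\Delta/u$. Therefore
\begin{equation}\label{eq:G}
G\ge5\Big(\frac{19}{20}\Big)^2\frac{\Delta^2}u\ge\frac92\cdot\frac{\Delta^2}u.
\end{equation}

\emph{Step 2: an upper bound on $|A-A_0|$.}
As $(1-1/j)s_0=s$, we have $\tilde u\ge s$ and $(1-1/j)A_0=\tilde u+s\log(\tilde u/s)$. The map $z\mapsto z+s\log(z/s)$ is $2$-Lipschitz on $[s,\infty)$. So $|A-A_0|\le2|\Delta|+A_0/j$, and
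\[
(A-A_0)^2\le8\Delta^2+2A_0^2/j^2.
\]
Let $m=\min\{A,A_0\}$. We have $A\ge u$. From $p_0\ge p-w$, $s_0\ge s$ and $w\le u/20$, we get $A_0\ge u_0\ge\frac{19}{20}u$. From $G\ge0$ we get $A\ge(1-w)A_0\ge\frac{19}{20}A_0$. Thus $m\ge\frac{19}{20}\max\{u,A_0\}$. Using \eqref{eq:G} and $80/19<9/2$,
\begin{equation}\label{eq:square}
\frac{(A-A_0)^2}{2m}\le\frac{80}{19}\cdot\frac{\Delta^2}u+\frac{20A_0}{19j^2}\le G+\frac{20A_0}{19j^2}.
\end{equation}

\emph{Step 3: conclusion.}
Let $r=A/A_0$. Then
\[
r-1-\log r=\int_1^r\frac{z-1}z\,dz\le\frac{(r-1)^2}{2\min\{1,r\}}=\frac{(A-A_0)^2}{2mA_0}.
\]
By the definition of $G$ and by \eqref{eq:square},
\[
w(A_1/A_0-1)=r-1-\frac G{A_0}\le\log r+\frac{20}{19j^2}.
\]
Exponentiate and multiply by $A_0$.
\end{proof}

The induction needs unequal batch sizes. Define $K_j\ge1$ by
\[
\log K_j=\frac{20}{19}\sum_{i=21}^j\frac{\min\{T,i\}}{i^2}.
\]

\begin{lemma}\label{lem:general}
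Let $c_1,\dots,c_T\ge0$ be integers with sum $j$, and let $(S_1,\dots,S_T)$ be a uniformly random partition of a $j$-element set with $|S_t|=c_t$. Let $f_t$ take values in $[0,1]$, let $p_t=\Ex f_t(S_t)$, and let $w_t=c_t/j$ (or $0$ if $j=0$). For every $U\subseteq[T]$,
\[
\Ex\prod_{t\in U}f_t(S_t)\le K_j\prod_{t\in U}\Psi(p_t,20w_t).
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Two kinds of indices may be removed from $U$. If $c_t=0$, then $f_t(S_t)$ is the constant $p_t=\Psi(p_t,0)$. If $p_t+20w_t\ge1$, then $f_t\le1\le\Psi(p_t,20w_t)$. If no index remains, the claim is $1\le K_j$. This covers $j=0$.

Otherwise, every $t\in U$ has $c_t\ge1$ and $p_t+20w_t<1$. Hence $j\ge21$ and $|U|\le\min\{T,j\}$. Fix an element $a$ of the ground set. For $t\in U$, let $A_t,A_{t,0},A_{t,1}$ be the quantities of Lemma~\ref{lem:step} for
\[
c=c_t,\qquad p_0=\Ex[f_t(S_t)\mid a\notin S_t],\qquad p_1=\Ex[f_t(S_t)\mid a\in S_t].
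\]
The event $a\in S_r$ has probability $w_r$. Given this event, the other $j-1$ elements are partitioned uniformly, with $c_r$ reduced by one. For $t\ne r$, the set $S_t$ is then a uniform $c_t$-subset of those elements, whatever $r$ is. So the induction hypothesis bounds the conditional expectation by $K_{j-1}$ times a product over $U$, whose factor is $A_{t,1}$ for $t=r$ and $A_{t,0}$ for $t\neq r$. Averaging over $r\in[T]$, and then using $1+z\le e^z$ and Lemma~\ref{lem:step},
\begin{align*}
\Ex\prod_{t\in U}f_t(S_t)
&\le K_{j-1}\Big(1+\sum_{t\in U}w_t\Big(\frac{A_{t,1}}{A_{t,0}}-1\Big)\Big)\prod_{t\in U}A_{t,0}\\
&\le K_{j-1}\prod_{t\in U}A_{t,0}\exp\Big(w_t\Big(\frac{A_{t,1}}{A_{t,0}}-1\Big)\Big)\\
&\le K_{j-1}\exp\Big(\frac{20|U|}{19j^2}\Big)\prod_{t\in U}A_t
\;\le\;K_j\prod_{t\in U}\Psi(p_t,20w_t).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
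Apply Lemma~\ref{lem:general} with $j=n$, $c_t=b$ and $U=[T]$. If $T\le20$, then $\log K_n\le T/19\le2\log2$. If $T>20$, then $\log K_n\le\frac{20}{19}(\log(T/20)+1)\le2\log T$. In both cases $K_n\le T^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shuffle} (Generalization of \texorpdfstring{$\ABQ_\cS$}{ABQ-S})}\label{apx:shuffle}

Following \citet{blanc23}, we predict the answers from part of the dataset. Fix the analyst's coins. Let $\ell=\lfloor T/2\rfloor$, let $B=(B_1,\dots,B_\ell)$ consist of independent uniform $b$-subsets of $[n]$, and let $J$ be their union. Each index lies in $J$ with probability at most $\ell/T\le1/2$. Define
\[
q_t(a\mid S)=(1-\eta)\one[\varphi_t(\bx_S)=a]+\frac\eta k,
\qquad
R_{B,\bx}(y)=\prod_{t=1}^{ET}\frac{1+\sum_{i=1}^\ell q_t(y_t\mid B_i)}{k+\ell}.
\]
Each factor sums to $1$ over $y_t$. So $R_{B,\bx}$ is a distribution on transcripts, and it depends on $\bx$ only through the coordinates in $J$, which we denote by $x_J$.

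\begin{lemma}\label{lem:half}
If $P_{\bx}(y)>0$, then $\Ex_B\log\big(P_{\bx}(y)/R_{B,\bx}(y)\big)\le24EL$.
\end{lemma}
\begin{proof}
Fix $t$, take one more independent uniform set $B_0$, and let $Z_i=q_t(y_t\mid B_i)$. These variables are i.i.d.\ in $(0,1]$, and their mean $\bar q$ is the $t$th factor of $Q_{\bx}(y)$. By independence and symmetry,
\[
\Ex\frac{\bar q}{1+Z_1+\dots+Z_\ell}\le\Ex\frac{Z_0}{Z_0+Z_1+\dots+Z_\ell}=\frac1{\ell+1}.
\]
By Jensen's inequality, step $t$ contributes at most $\log\frac{k+\ell}{\ell+1}\le2k/T$ to $\Ex_B\log(Q_{\bx}(y)/R_{B,\bx}(y))$. The total is at most $2Ek\le2EL$. Now apply Theorem~\ref{thm:dominate}.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $P(\bx,y)=\mu^n(\bx)P_{\bx}(y)$. For every distribution $\nu$ whose support lies in that of $P$,
\[
H:=\Ex_{y\sim\nu}\KL\big(\nu(\cdot\mid y)\,\|\,\mu^n\big)\le2\KL(\nu\|P)+48EL.
\]
\end{lemma}
\begin{proof}
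All the spaces are finite, so $H<\infty$. For each fixed $B$ we have the identity
\[
H=\Ex_\nu\log\frac{\nu(x_J\mid y)}{\mu^J(x_J)}+\KL(\nu\|P)+\Ex_\nu\log\frac{P_{\bx}(y)}{R_{B,\bx}(y)}
-\Ex_\nu\log\frac{\nu(x_J,y)}{\mu^J(x_J)R_{B,\bx}(y)}.
\]
The last expectation is a relative entropy between distributions on $(x_J,y)$, so it is nonnegative. Average over $B$. The first term becomes at most $H/2$, by Proposition~\ref{prop:shearer} applied for each $y$. The third becomes at most $24EL$, by Lemma~\ref{lem:half}. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
For (a), take $\nu=P$ in Lemma~\ref{lem:tilt}, so that $H=I(\bx;Y)$, and apply Proposition~\ref{prop:mi}.

For (b), let $\rho=\Pr[\bx\in O_Y]$, which we may assume is positive. Let $\nu$ be $P$ conditioned on this event, so that $\KL(\nu\|P)=\log(1/\rho)$. Each $\nu(\cdot\mid y)$ is supported on $O_y$, so $H\ge\log(1/\gamma)$. Lemma~\ref{lem:tilt} gives $\log(1/\gamma)\le2\log(1/\rho)+48EL$, as required.

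For (c), let $O_y$ be the set of datasets on which the test chosen after $y$ has $|\gap|\ge\tau$. By Hoeffding's inequality, (b) applies with $\gamma=2e^{-2n\tau^2}$.

For a randomized analyst, average over the coins. They are independent of $\bx$, so conditioning on them cannot decrease $I(\bx;Y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:det} (Overfitting Time of \texorpdfstring{$\ABQ_\cD$}{ABQ-D})}\label{apx:det}

\begin{lemma}\label{lem:det}
$\displaystyle\beta_\cD(E)^2\le\frac{4E\log k}{b\log T}+\frac1{\sqrt T}$.
\end{lemma}
\begin{proof}
Fix the analyst's coins. The datasets consistent with a prefix of the transcript form a product set over the $T$ batches. So the batches are independent given any prefix, and each answer changes the conditional law of only the batch that was queried. By the chain rule, the mutual information between $Y$ and the records of any one batch is at most $E\log k$.

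Draw $z\sim\mu$ independently. For $t\in[T]$ define
\[
m_t=\frac1b\sum_{i\in S_t}\frac{\Pr[x_i=z\mid Y,z]}{\mu(z)},\qquad\bar m=\frac1T\sum_{t=1}^Tm_t.
\]
Replacing $Y$ by its prefixes turns each $m_t$ into a martingale that starts at $1$. Only one of these martingales moves at each step, so the product of two distinct ones is also a martingale. Thus $\Ex m_t=1$, and $\Ex[m_sm_t]=1$ for $s\ne t$. By convexity and the independence of the records,
\begin{equation}\label{eq:ent}
\Ex[m_t\log m_t-m_t+1]\le\frac1b\sum_{i\in S_t}I(x_i;Y)\le\frac{E\log k}b.
\end{equation}
Let $a=\sqrt T$ and $Z_t=\min\{m_t,a\}$, and let $\bar Z$ be the average of the $Z_t$. The function $m\log m-m+1$ is convex and nonnegative, with slope $\log a$ at $a$. So it is at least $(m-a)_+\log a$, and \eqref{eq:ent} gives
\[
1-\Ex Z_t=\Ex(m_t-a)_+\le\frac{2E\log k}{b\log T}.
\]
Also $\Ex Z_t^2\le a$, and $\Ex[Z_sZ_t]\le1$ for $s\ne t$. Hence
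\[
\Ex(1-\bar Z)^2\le2(1-\Ex\bar Z)+\frac aT\le\frac{4E\log k}{b\log T}+\frac1{\sqrt T}.
\]
The lemma follows because
\[
\Ex\,\gap(h)=\Ex[h(z)(\bar m-1)]\le\Ex(\bar m-1)_+=\Ex(1-\bar m)_+\le\sqrt{\Ex(1-\bar Z)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Suppose that $\beta_\cD(E)\ge1/2$. If $T\ge64$, Lemma~\ref{lem:det} gives $E\ge b\log T/(32\log k)$. If $T<64$, then \eqref{eq:length} gives $E\ge b/(2\log k)$, which implies the same bound.

For the attack, let $\mu$ be uniform on $[100n]$. A batch is one of $\binom{100n+b-1}b\le(101eT)^b$ multisets. In $\lceil b\log(101eT)/\log k\rceil$ epochs, the analyst reads the index of each batch's multiset, one base-$k$ digit per epoch. The indicator of the set of all records has gap at least $0.99$.
\end{proof}

\section{Proof of Theorem~\ref{thm:attack} (\texorpdfstring{$\ABQ_\cS$ vs $\ABQ_\cI$}{ABQ-S vs ABQ-I})}\label{apx:attack}

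We need a standard weighing design \citep{erdos63,grebinski00}, whose short proof we include.

\begin{lemma}\label{lem:weigh}
For integers $g\ge1$ and $M\ge4$, there are sets $W_1,\dots,W_r\subseteq[g]$, with $r\le g$ and $r=O(g\log M/\log(2g))$, such that the $r$ sums $\sum_{a\in W_j}v_a$ distinguish all vectors $v\in\mathbb Z_{\ge0}^g$ with $\sum_av_a\le gM$.
\end{lemma}
\begin{proof}
The $g$ singletons always work. So it suffices to find a design with $r=\lceil20g\log M/\log g\rceil$ when $g$ exceeds an absolute constant. Choose the sets independently and uniformly.

There are $\binom{gM+g}g\le M^{2g}$ admissible vectors, and hence at most $M^{4g}$ nonzero differences. If a difference has $s$ nonzero entries, its sum over a random set vanishes with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$ \citep{erdos45}. At most $(3g^2M)^{\sqrt g}$ differences have $s<\sqrt g$. The probability that some difference has all $r$ sums equal to zero is therefore at most
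\[
M^{4g}g^{-r/4}+(3g^2M)^{\sqrt g}\,2^{-r}.
\]
The first term is at most $M^{-g}$. The second tends to $0$ as $g\to\infty$, uniformly in $M\ge4$.
\end{proof}

\begin{lemma}\label{lem:attack}
Let $(k/T)^{1/8}\le\theta\le1$. There is an analyst that uses $O(n\theta^2\log(e/\theta)/L)$ epochs of $\ABQ_\cS$ and whose expected gap, for a suitable $\mu$, is at least $1/2$ if $\theta=1$ and at least $\theta$ if $\theta\le1/11$.
\end{lemma}
\begin{proof}
Put $g=\lfloor(T/k)^{1/6}\rfloor$ and $M=\lceil100/\theta^2\rceil$. We have $n\theta^2\ge k(T/k)^{3/4}\ge gk$. So there is a multiple $N$ of $g(k-1)$ with $100n\theta^2\le N\le101n\theta^2$, and $N\ge100$. Let $\mu$ be uniform on $[N]$, and let $v_z$ be the number of records equal to $z$. Split $[N]$ into \emph{groups} of $g$ elements, and split the groups into \emph{panels} of $k-1$ groups. Take $W_1,\dots,W_r$ from Lemma~\ref{lem:weigh}.

\emph{Queries.} For each panel and each $j\in[r]$, repeat the following query for one epoch. If exactly one record of the batch lies in the panel, and it lies in the $i$th group at a position in $W_j$, answer $i$. Otherwise answer $k$. Since $\log(2g)=\Omega(\log(eT/k))$, the number of epochs is
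\[
\frac{rN}{g(k-1)}=O\left(\frac{n\theta^2\log(e/\theta)}L\right).
\]

\emph{Decoding.} Call a group \emph{bad} if it contains more than $gM$ records, or if in one of its panel's epochs one of its records shares a batch with another record of the panel. By Markov's inequality, the first event has probability at most $n/(NM)\le10^{-4}$. Two given indices share a batch with probability $(b-1)/(n-1)\le1/T$. So the second event has probability at most
\[
r\,n^2\cdot\frac gN\cdot\frac{gk}N\cdot\frac1T\le\frac{g^3k}{10^4\theta^4T}\le10^{-4}.
\]
Suppose that the $i$th group of a panel is not bad. Each of its records appears exactly once per epoch. So the number of answers $i$ in the $j$th epoch is the sum of the group's multiplicities over $W_j$, and Lemma~\ref{lem:weigh} recovers these multiplicities. The analyst decodes every group in this way, using zeros if no admissible vector fits, and obtains estimates $\hat v_z$. It outputs $h(z)=\one[\hat v_z>n/N]$.

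\emph{Gap.} Let $X_z=v_z-n/N$, a centered binomial with variance $\sigma^2=(n/N)(1-1/N)$. We have $\gap(h)=\frac1n\sum_zh(z)X_z$ and
\[
h(z)X_z\ge(X_z)_+-|X_z|\,\one[\text{the group of $z$ is bad}].
\]
By Cauchy--Schwarz and $\sqrt{2\cdot10^{-4}}<0.015$,
\[
\Ex\,\gap(h)\ge\frac Nn\big(\Ex(X_1)_+-0.015\sigma\big).
\]
If $\theta=1$, then $\Ex(X_1)_+=\Ex(-X_1)_+=(n/N)\Pr[v_1=0]\ge0.99\,n/N$. The expected gap is at least $0.99-0.015\sqrt{101}>1/2$.

If $\theta\le1/11$, then $\sigma^2\ge1$, so $\Ex X_1^4\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\Ex|X_1|\ge\sigma^3/(\Ex X_1^4)^{1/2}\ge\sigma/2$, and hence $\Ex(X_1)_+\ge\sigma/4$. The expected gap is at least $0.235\,\sigma N/n\ge0.23\sqrt{N/n}\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
Theorem~\ref{thm:shuffle}(a) gives $E_\cS(\tau)\ge n\tau^2/(24L)$ for every $\tau$. For the upper bounds on $E_\cS(\tau)$, use Lemma~\ref{lem:attack} with $\theta=1$ if $1/11<\tau\le1/2$, and with $\theta=\tau$ otherwise.

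Proposition~\ref{prop:blanc} gives the lower bound on $E_\cI(1/2)$. For the upper bound, let $\mu$ be uniform on $[N]$, where $N\in[100n,101n]$ is a multiple of $k-1$. Split $[N]$ into panels of $k-1$ elements. For each panel, repeat the following query for three epochs: if exactly one record of the batch lies in the panel, report which element it is, and otherwise answer $k$. This takes $O(n/k)$ epochs. Let $h$ be the indicator of the reported elements, so that $\Ex_\mu h\le0.01$.

A given record misses all $3T$ batches devoted to its panel with probability at most $e^{-3}$. If it does not, the first of these batches that contains it holds another record of the panel with probability at most $bk/N\le0.01$. Therefore $\Ex\,\gap(h)\ge1-e^{-3}-0.02>1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:compose} (Adding a Private Computation)}\label{apx:compose}

Fix a deterministic analyst. Let $F_{\bx}$ be the law of the transcript of $\ABQ_\cI$, and let $F_{\bx}^{-i}$ be its law when all batches are drawn from $[n]\setminus\{i\}$ instead. The next lemma is a total variation form of the average leave-one-out stability studied by \citet{feldman18} and \citet{blanc23}.

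\begin{lemma}\label{lem:loo}
For every $\bx$, we have $\frac1n\sum_i\TV(F_{\bx},F_{\bx}^{-i})\le4\sqrt{Ek/n}$.
\end{lemma}
\begin{proof}
Fix a step $t$ and the earlier answers. Let $p$ and $p^{-i}$ be the two laws of the next answer, and note that $p^{-i}\ll p$. For a uniform batch $S$, let $\xi_i=\one[i\in S]$ and $f_a=\one[\varphi_t(\bx_S)=a]$. With $q=1/T$,
\[
p^{-i}(a)-p(a)=-\frac{\mathrm{Cov}(f_a,\xi_i)}{1-q}.
\]
The covariance matrix of $(\xi_1,\dots,\xi_n)$ has largest eigenvalue $\lambda=q(1-q)n/(n-1)$. By Cauchy--Schwarz, $\sum_i\mathrm{Cov}(f_a,\xi_i)^2\le\lambda\,\mathrm{Var}(f_a)\le\lambda p(a)$. So the quantities $\chi_{i,t}=\sum_{a:p(a)>0}(p^{-i}(a)-p(a))^2/p(a)$ satisfy
\[
\sum_i\chi_{i,t}\le\frac{kn}{(T-1)(n-1)}\le\frac{4k}T.
\]
Let $V_i$ be the expectation of $\sum_t\chi_{i,t}$ under $F_{\bx}$. Then $\sum_iV_i\le4Ek$.

Fix $i$. Let $\Lambda_t$ be the likelihood ratio of $F_{\bx}^{-i}$ to $F_{\bx}$ on the first $t$ answers, which is a martingale under $F_{\bx}$. Let $\zeta$ be the first time that it exceeds $2$, or $ET$ if it never does. The $t$th increment has conditional variance $\Lambda_{t-1}^2\chi_{i,t}$, so $\Ex(\Lambda_\zeta-1)^2\le4V_i$. On every path $(1-\Lambda_{ET})_+\le|\Lambda_\zeta-1|$. Hence $\TV(F_{\bx},F_{\bx}^{-i})=\Ex(1-\Lambda_{ET})_+\le2\sqrt{V_i}$. Average over $i$ and use concavity of the square root.
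\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compose}]
\emph{Part (a).} Let $\bx^{(i)}$ be $\bx$ with $x_i$ replaced by a fresh draw from $\mu$, and let $h^{(i)}$ be the test produced on $\bx^{(i)}$. This test is independent of $x_i$ and has the same law as $h$. Therefore
\[
\Ex\,\gap(h)=\frac1n\sum_i\Ex\big[h(x_i)-h^{(i)}(x_i)\big].
\]
For a fixed transcript, the outputs of the private algorithm on $\bx$ and $\bx^{(i)}$ are within total variation distance $1-e^{-\eps}+\delta\le\eps+\delta$. So the $i$th term is at most $\eps+\delta+\Ex\,\TV(F_{\bx},F_{\bx^{(i)}})$. We have $F_{\bx}^{-i}=F_{\bx^{(i)}}^{-i}$, and $\bx^{(i)}$ has the same law as $\bx$. Hence $\Ex\,\TV(F_{\bx},F_{\bx^{(i)}})\le2\,\Ex\,\TV(F_{\bx},F_{\bx}^{-i})$. Lemma~\ref{lem:loo} completes the proof.

\emph{Part (b).} We adapt the construction of \citet{rogers16}. Let $\mu$ be uniform on $[N]$ with $N=100n$. Let $\omega(\bx)\in\mathbb F_2^N$ be the histogram of $\bx$ modulo $2$. Replacing one record changes it in at most two coordinates. Put
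\[
R=4+\Big\lceil\frac4\eps\log\frac1\delta\Big\rceil,\qquad E=\big\lceil(2R+2)\log_2(N+1)\big\rceil.
\]
Fewer than $(N+1)^{2R+2}\le2^E$ nonzero vectors have weight at most $2R+2$. Each lies in the kernel of a random matrix in $\mathbb F_2^{E\times N}$ with probability $2^{-E}$. Fix a matrix $H$ whose kernel contains none of them.

In epoch $j$, ask each batch for the sum of $H_{j,x}$ over its records $x$, modulo $2$. The batches partition the dataset, so the answers add up to $(H\omega(\bx))_j$. The analyst thus learns the coset $C=\{v:Hv=H\omega(\bx)\}$.

It then runs the following algorithm $\cM_C$, an instance of propose-test-release \citep{dwork09}. On input $\bm z$, let $d(\bm z)$ be the Hamming distance from $\omega(\bm z)$ to $C$. Accept if $d(\bm z)+\mathrm{Laplace}(2/\eps)\le R/2$. On acceptance, output a nearest word of $C$, viewed as a function $[N]\to\{0,1\}$. Otherwise output the zero function.

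We check that $\cM_C$ is $(\eps,\delta)$-private for every fixed coset $C$. Let $\bm z,\bm z'$ differ in one record. Then $|d(\bm z)-d(\bm z')|\le2$, so the decision to accept is $(\eps,0)$-private.
\begin{itemize}[nosep]
\item If both distances are at most $R$, the two nearest words are within distance $2R+2$ and so coincide. The output is then the same function of the decision on both inputs.
\item Otherwise both distances exceed $R-2$. Each input is accepted with probability at most $\frac12e^{-\eps(R-4)/4}\le\delta$, so the output laws are within total variation distance $\delta$.
\end{itemize}

On the actual dataset $d(\bx)=0$, so the algorithm accepts with probability at least $1-\delta/2\ge0.95$, independently of $\bx$. It then outputs $h=\omega(\bx)$. This test has $\Ex_\mu h\le0.01$, and it equals $1$ on every record that occurs exactly once. A given record does so with probability at least $0.99$. Hence $\Ex\,\gap(h)\ge0.95\cdot0.98>1/2$.
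\end{proof}

\end{document}
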